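\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}

\title{Solving the Heat Equation on Hypergraphs Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat equation on a hypergraph spreads heat from a vertex by means of a nonlinear Laplacian, and cuts of small conductance can be read off from its solution. We ask how much of the hypergraph must be read in order to compute this solution.

We show that, if hyperedges have size at most $r$, the solution on a time interval $[0,T]$ can be computed with degree-normalized error $\eps$ at every vertex by probing a set of volume $O(r\eps^{-1}\log^6(r/\eps))$. The bound depends neither on $T$ nor on the size of the hypergraph. For error $\delta$ in the degree-normalized Euclidean norm, volume $O(\delta^{-2}\log^3(1/\delta))$ suffices for every $r$. Both bounds are optimal up to logarithmic factors, the first when $r$ is bounded. Neither extends to directed graphs, where volumes $\Omega(\eps^{-2})$ and $\Omega(\delta^{-4})$ are necessary.
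\end{abstract}

\section{Introduction}

A local clustering algorithm is given a vertex $v$ of a large graph and looks for a tightly connected set near $v$ while reading only a small part of the graph. A standard approach puts a unit of heat on $v$, lets it diffuse, and examines the level sets of the result~\cite{ST,Chung}. Kloster and Gleich~\cite{KG} showed that the heat at time $T$ can itself be computed locally. Their error at each vertex is at most $\eps$ times its degree, and their work is bounded in terms of $\eps$ and $T$.

Now let $G=(V,E,w)$ be a weighted hypergraph. We write $d(y)=\sum_{e\ni y}w(e)$ for the degree of $y$, $D$ for the diagonal matrix of degrees, and $\vol(S)=\sum_{y\in S}d(y)$. The conductance $\phi_G(S)$ is the weight of the hyperedges cut by $S$ divided by $\min\{\vol(S),\vol(V\setminus S)\}$. Loops, that is, hyperedges of size one, are allowed. \emph{Throughout, weights are scaled so that every degree is at least $1$}, as is the case for unweighted hypergraphs.

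The normalized Laplacian $\mathcal{L}_G$ of Chan, Louis, Tang and Zhang~\cite{CLTZ} moves heat in each hyperedge from the hottest vertices to the coldest ones (see Section~\ref{sec:pre}). It is nonlinear and multi-valued. Ikeda, Miyauchi, Takai and Yoshida~\cite{IMTY} proved that the \emph{heat equation}
\begin{equation}\label{eq:HE}
 \frac{d\bm\rho_t}{dt}\in-\mathcal{L}_G(\bm\rho_t),\qquad \bm\rho_0=\1_v, \tag{HE}
\end{equation}
has a unique global solution, and they extracted cuts from its level sets over an interval of time. Their Theorem~3 approximates $\{\bm\rho_t\}_{0\le t\le T}$ in the norm $\|\bm x\|_{D^{-1}}=(\bm x^\top D^{-1}\bm x)^{1/2}$, in time polynomial in the size of the whole hypergraph. The process starts at one vertex, so it is natural to ask: \emph{how much of the hypergraph has to be read to compute it?}

A \emph{probe} of a vertex $y$ returns the hyperedges containing $y$, with their weights, their members, and the degrees of their members. A \emph{local algorithm} initially knows $v$ and $d(v)$, and may probe any vertex that it has seen. We measure the volume of the set of probed vertices.

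\begin{thm}\label{thm:main}
There is a deterministic local algorithm that, given $v$, $T\ge1$, $\eps\in(0,1/2]$ and a bound $r\ge2$ on the size of the hyperedges, probes a set of volume
\[
 O\Bigl(\frac r\eps\log^6\frac r\eps\Bigr)
\]
and outputs a concise representation of $\{\tilde{\bm\rho}_t\}_{0\le t\le T}$ such that
\[
 |\tilde{\bm\rho}_t(y)-\bm\rho_t(y)|\le\eps\,d(y)\qquad\text{for all }y\in V\text{ and }0\le t\le T.
\]
The number of arithmetic operations is $\mathrm{poly}(r,T,1/\eps)$ times the total size of the hyperedges read.
\end{thm}

In particular, the probed volume stays bounded as $T\to\infty$. If the heat has not dispersed by time $T$, the output also contains a sparse cut.

\begin{cor}\label{cor:cut}
Suppose that $\bm\rho_T(y)\ge2\eps d(y)$ for some $y$, and that the probed set has volume at most $\vol(V)/2$. Then some level set of some $D^{-1}\tilde{\bm\rho}_t$ consists of probed vertices and has conductance at most $\sqrt{8\log(1/\eps)/T}$.
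\end{cor}

In the norm used in~\cite{IMTY}, there is no dependence on the size of the hyperedges.

\begin{thm}\label{thm:l2}
There is a deterministic local algorithm that, given $v$, $T\ge1$ and $\delta\in(0,1/2]$, probes a set of volume $O(\delta^{-2}\log^3(1/\delta))$ and outputs a concise representation of $\{\tilde{\bm\rho}_t\}_{0\le t\le T}$ with $\|\tilde{\bm\rho}_t-\bm\rho_t\|_{D^{-1}}\le\delta$ for all $0\le t\le T$. The number of arithmetic operations is $\mathrm{poly}(T,1/\delta)$ times the total size of the hyperedges read.
\end{thm}

The exponents of $\eps$ and $\delta$ cannot be improved.

\begin{prop}\label{prop:lower}
A deterministic local algorithm with the accuracy of Theorem~\ref{thm:main} (resp.\ Theorem~\ref{thm:l2}) for all $T$ probes volume $\Omega(1/\eps)$ (resp.\ $\Omega(\delta^{-2})$) on some undirected graph.
\end{prop}

We do not know whether the factor $r$ in Theorem~\ref{thm:main} is necessary. We also stress that, while the probed volume is independent of $T$, the running time is polynomial in $T$, as it is in~\cite{IMTY}.

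Algorithm~\ref{alg:main} gives pseudocode for Theorem~\ref{thm:main}, with parameters fixed in Section~\ref{sec:main}. Here $f_e(\bm x)=\max_{e}\bm x-\min_{e}\bm x$. The routine \textsc{Diffuse} is the Euler method with two changes. A vertex $y$ must first absorb a \emph{latent heat} $d(y)\bm\ell(y)$, and it is probed only after that. In addition, each hyperedge creates a \emph{bonus} of new heat, determined by
\begin{equation}\label{eq:bonus}
 P_e(\bm u)=\frac1\Gamma\, f_e(\bm u)\,f_e(\min\{\bm u,\Gamma\}),\qquad\text{with }P_e=0\text{ if }\Gamma=\infty .
\end{equation}
The first run only decides which vertices to probe. The second run computes the answer.

\begin{algorithm}[t]
\caption{Solving the Heat Equation Locally}\label{alg:main}
\SetKwProg{Routine}{Routine}{}{}
\lIf{$d(v)\ge1/\eps$}{\Return{$\bm0$}}
Run \textsc{Diffuse}$(2,\ \eta\1_{V\setminus\{v\}},\ 5\eps/2)$ and let $A$ be the set of probed vertices\;
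Run \textsc{Diffuse}$(1,\bm\ell,\infty)$ with $\bm\ell=0$ on $A$ and $\bm\ell=\infty$ off $A$\;
\Return{$D\bm u_0,\dots,D\bm u_N$ from the second run, interpolated linearly}\;
\BlankLine
\Routine{\textsc{Diffuse}$(m,\bm\ell,\Gamma)$, with $N$ steps of length $h=T/N$}{
 $\bm s_0\leftarrow m\1_v/d(v)$\;
 \For{$k=0,\dots,N$}{
  $\bm u_k\leftarrow\max\{\bm s_k-\bm\ell,0\}$, and probe the new vertices with $\bm u_k(y)>0$\;
  For each $e$ with $f_e(\bm u_k)>0$, pick a maximizer $y_e^+$ and a minimizer $y_e^-$ of $\bm u_k$ on $e$\;
  $\bm s_{k+1}\leftarrow\bm s_k+hD^{-1}\sum_e w(e)\bigl(f_e(\bm u_k)(\1_{y_e^-}-\1_{y_e^+})+\frac{P_e(\bm u_k)}{2|e|}\1_e\bigr)$\;
 }
}
\end{algorithm}

\subsection{Directed graphs}

In the heat equation on a directed graph~\cite{Yos16}, an edge $y\to y'$ carries heat only when $y$ is hotter than $y'$. Degrees count both incoming and outgoing edges, and a probe returns both. Ikeda et al.\ observe that their results carry over to this setting. Ours do not.

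\begin{thm}\label{thm:directed}
A deterministic local algorithm for directed graphs with the accuracy of Theorem~\ref{thm:main} (resp.\ Theorem~\ref{thm:l2}) for all $T$ probes volume $\Omega(\eps^{-2})$ (resp.\ $\Omega(\delta^{-4})$) on some directed graph.
\end{thm}

The example is a transitive tournament with rapidly decreasing weights. It works like a countercurrent heat exchanger: a packet of heat passes through all $n$ vertices and raises each of them to $\Omega(1/\sqrt n)$.

\subsection{Sketch of proof}

Let $\bm\mu_t=D^{-1}\bm\rho_t$. Every probed vertex other than $v$ has absorbed heat $\eta\,d(y)$, so the probed volume is $O(1/\eta)$. The task is to show that $\bm\mu_t$ stays below $\eps/2$ on the unprobed vertices, for $\eta$ not much smaller than $\eps$.

For a graph this follows from linearity, without any bonus. The error is the sum of the heat flows started by the absorbed heat. By symmetry of the heat kernel, the error at $y$ is at most $\eta$ times the sum over $z$ of the largest heat that $z$ ever receives from $y$. Norris, Peres and Zhai~\cite[Proposition~1.5]{NPZ} proved that this sum is $O(1+\log(\vol(V)/d(y)))$.

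For hypergraphs there is no superposition principle. This is also the obstacle that prevents Ikeda et al.\ from using the triangle inequality in Chung's argument. We argue by levels instead. The error can rise above a level only through latent heat absorbed at vertices where the true solution is above that level. We show that a small amount of such heat can bring only a small volume of vertices to the next level, even when the vertices arrive there at different times (Lemma~\ref{lem:visit}). The volume then halves from level to level, and vanishes after logarithmically many levels.

This step needs the error to dissipate on every hyperedge on which it varies, and that can fail. A hyperedge with one very hot and one very cold vertex does not act on its other vertices at all, although it may act on them later. The bonus repairs this defect. It delivers heat to \emph{all} vertices of such a hyperedge, which supplies the missing dissipation, and yet the total bonus is $O(1)$.

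\subsection{Related work}

The guarantees for~\eqref{eq:HE} known to us are global. Besides the implicit scheme in~\cite{IMTY}, Ameranis et al.~\cite{ACDOT} analyze a discrete-time diffusion, without a bound on the part of the hypergraph that it reaches. Other work on hypergraphs treats \emph{static} problems: personalized PageRank~\cite{TMIY}, Laplacian systems~\cite{Yos26}, and local convex programs of PageRank or flow type~\cite{LVSLG,FLY,CDR}. A static problem has a single minimizer, whereas a solution of~\eqref{eq:HE} can be large on different vertices at different times. For graphs, the closest result is that of Kloster and Gleich~\cite{KG}, whose bound grows with $T$.

Several of our tools are classical. Latent heat comes from the one-phase Stefan problem, and the same device appears in the divisible sandpile~\cite{LP} and in flow diffusion~\cite{FLY}. Lemma~\ref{lem:edge} is a quantitative form of the comparison principle for nonlinear Markov semigroups~\cite{CG}. The iteration over levels follows De Giorgi~\cite{DG}. Lemma~\ref{lem:visit} combines an energy estimate of Lions--Magenes type~\cite{LM} with the chaining of Rademacher and Menshov~\cite{Rad,Men}. Suprema over time of nonlinear gradient flows were studied, for a different purpose, by Bortz, Egert and Saari~\cite{BES}.

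\subsection{Organization}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:scheme} gives the basic properties of \textsc{Diffuse}. Theorem~\ref{thm:main} and Corollary~\ref{cor:cut} are proved in Section~\ref{sec:main}, Theorem~\ref{thm:l2} in Section~\ref{sec:l2}, and the lower bounds in Section~\ref{sec:lower}. Two lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}

For $\bm x\in\RR^V$, we write $\bm x^+=\max\{\bm x,0\}$ and $\bm x\wedge c=\min\{\bm x,c\}$, taken entrywise. Let $\langle\bm x,\bm x'\rangle_D=\bm x^\top D\bm x'$, and let $\|\cdot\|_D$ be the associated norm. Since degrees are at least $1$,
\begin{equation}\label{eq:norms}
 \|\bm x\|_\infty\le\|\bm x\|_D\le\|D\bm x\|_1 .
\end{equation}
All constants in $O(\cdot)$ are absolute. A dot denotes the time derivative, and statements about derivatives hold for almost every time.

\subsection{Normalized Laplacian for hypergraphs}

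Let $B_e=\mathrm{conv}\{\1_y-\1_{y'}\mid y,y'\in e\}$. Let $B_e(\bm x)$ be the set of maximizers of $\bm b^\top\bm x$ over $\bm b\in B_e$. It is the convex hull of the vectors $\1_y-\1_{y'}$ for which $y$ maximizes and $y'$ minimizes $\bm x$ on $e$. Then
\[
 L_G(\bm x)=\Bigl\{\sum_{e}w(e)f_e(\bm x)\bm b_e\Bigm|\bm b_e\in B_e(\bm x)\Bigr\},\qquad \mathcal{L}_G(\bm x)=L_G(D^{-1}\bm x).
\]
Every $\bm b\in B_e$ satisfies $|\bm b^\top\bm\psi|\le f_e(\bm\psi)$ for all $\bm\psi$. We use the seminorm
\[
 J(\bm x)=\Bigl(\sum_ew(e)f_e(\bm x)^2\Bigr)^{1/2}\le\sqrt2\,\|\bm x\|_D .
\]
If $\bm x\ge0$ and $\bm\zeta\in L_G(\bm x)$, then $f_e(\bm x)\le\max_e\bm x$, and hence
\begin{equation}\label{eq:flux}
 \sum_ew(e)f_e(\bm x)\le\|D\bm x\|_1,\qquad\|\bm\zeta\|_1\le2\|D\bm x\|_1 .
\end{equation}
For $0<\Gamma<\infty$, let $\Psi(x)=\Gamma^{-1}\int_0^{x^+}\min\{z,\Gamma\}\,dz$. Then $0\le\Psi(x)\le x^+$, the derivative $\Psi'$ takes values in $[0,1]$ and is $\Gamma^{-1}$-Lipschitz, and
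\begin{equation}\label{eq:psi}
 \bm\zeta^\top\Psi'(\bm x)=\sum_ew(e)P_e(\bm x)\qquad(\bm x\ge0,\ \bm\zeta\in L_G(\bm x)).
\end{equation}

The following lemma compares two vectors on one hyperedge.

\begin{lem}\label{lem:edge}
Let $\bm x,\bm x'\in\RR^V$, $c\in\RR$, $\bm b\in B_e(\bm x)$ and $\bm b'\in B_e(\bm x')$. Put $a=f_e(\bm x)$, $a'=f_e(\bm x')$, $\overline\gamma=\max_e\bm x-\max_e\bm x'-c$ and $\underline\gamma=\min_e\bm x-\min_e\bm x'-c$. Then $\overline\gamma-\underline\gamma=a-a'$, and
\[
 \cD_e:=(a\bm b-a'\bm b')^\top(\bm x-\bm x'-c\1)^+\ \ge\ (a-a')(\overline\gamma^+-\underline\gamma^+)\ \ge\ 0 .
\]
\end{lem}
\begin{proof}
Let $\bm g=\bm x-\bm x'-c\1$. On $e$, we have $\bm g\ge\overline\gamma$ at the maximizers of $\bm x$ and $\bm g\le\underline\gamma$ at its minimizers. Hence $\bm b^\top\bm g^+\ge\overline\gamma^+-\underline\gamma^+$. At the maximizers and minimizers of $\bm x'$ the two inequalities are reversed, so $\bm b'^\top\bm g^+\le\overline\gamma^+-\underline\gamma^+$. Finally, $\overline\gamma^+-\underline\gamma^+$ is zero or has the sign of $\overline\gamma-\underline\gamma$.
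\end{proof}

By~\cite[Section~5]{IMTY}, there is a unique absolutely continuous $\bm\rho_t$ satisfying~\eqref{eq:HE} for almost all $t\ge0$. We put $\bm\mu_t=D^{-1}\bm\rho_t$ and $\bm\xi_t=-D\dot{\bm\mu}_t\in L_G(\bm\mu_t)$. Lemma~\ref{lem:edge}, with one of the two vectors equal to $\bm0$, shows that $\|(-\bm\mu_t)^+\|_D$ and $\|(\bm\mu_t-\1/d(v))^+\|_D$ do not increase. The total heat is conserved. Therefore
\begin{equation}\label{eq:mu}
 0\le\bm\mu_t\le1/d(v),\qquad\|D\bm\mu_t\|_1=1,\qquad\|\bm\xi_t\|_1\le2 .
\end{equation}

\section{Properties of Diffusion with Latent Heat}\label{sec:scheme}

Consider a run of \textsc{Diffuse}$(m,\bm\ell,\Gamma)$ with $m\in\{1,2\}$, $\bm\ell\in[0,\infty]^V$, $\bm\ell(v)=0$, $h\le1$ and $hT\le\Gamma/120$. One step has the form
\[
 D\bm s_{k+1}=D\bm s_k+h(-\bm\zeta_k+\bm p_k),\qquad \bm\zeta_k\in L_G(\bm u_k),\qquad \bm p_k=\sum_e\frac{w(e)P_e(\bm u_k)}{2|e|}\1_e\ge0 .
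\]
Only hyperedges that contain a probed vertex contribute, so the routine is local.

We reserve the subscript $k$ for steps and the subscript $t$ for times. Let $\bm s_t$ be the piecewise linear function with value $\bm s_k$ at time $kh$. Put $\bm u_t=(\bm s_t-\bm\ell)^+$ and $\bm\theta_t=\min\{\bm s_t,\bm\ell\}$. For $kh\le t<(k+1)h$, put $\hat{\bm u}_t=\bm u_k$, $\bm\zeta_t=\bm\zeta_k$ and $\bm p_t=\bm p_k$. Then $\bm u_0=m\bm\mu_0$, $\bm\theta_0=\bm0$, and
\begin{equation}\label{eq:u}
 D\dot{\bm u}_t=-\bm\zeta_t+\bm p_t-D\dot{\bm\theta}_t,\qquad\bm\zeta_t\in L_G(\hat{\bm u}_t).
\end{equation}

\begin{lem}\label{lem:scheme}
The following hold on $[0,T]$.
\begin{enumerate}
\item $\bm\theta_t$ is non-decreasing, and $\dot{\bm\theta}_t(y)>0$ only if $\bm u_t(y)=0$.
\item $\|D\bm s_t\|_1\le5$. If $\Gamma=\infty$, then $\|D\bm s_t\|_1=m$.
\item $\|\bm u_t-\hat{\bm u}_t\|_D\le15h$.
\end{enumerate}
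In particular, if $\bm\ell=\eta\1_{V\setminus\{v\}}$, the probed set has volume at most $d(v)+5/\eta$.
\end{lem}
\begin{proof}
If $y=y_e^+$, then $f_e(\bm u_k)\le\bm u_k(y)$. Hence $\bm s_{k+1}\ge\bm s_k-h\bm u_k\ge\min\{\bm s_k,\bm\ell\}$. Thus $\bm s_t(y)$ does not decrease while it is below $\bm\ell(y)$, and it never returns below $\bm\ell(y)$. This proves item~1 and $\bm s_t\ge0$.

Let $S_k=\|D\bm s_k\|_1$ and $I_k=\sum_ew(e)P_e(\bm u_k)$. Then $\|\bm p_k\|_1=I_k/2$ and $S_{k+1}=S_k+hI_k/2$, which settles item~2 for $\Gamma=\infty$. As $P_e\le f_e$, \eqref{eq:norms} and~\eqref{eq:flux} give
\begin{equation}\label{eq:step}
 \|\bm s_{k+1}-\bm s_k\|_D\le3hS_k .
\end{equation}
For $\Gamma<\infty$, let $Y_k=\sum_yd(y)\Psi(\bm s_k(y)-\bm\ell(y))\ge0$. Taylor's formula and~\eqref{eq:psi} give
\[
 Y_{k+1}-Y_k\le-hI_k+h\|\bm p_k\|_1+\frac{9h^2S_k^2}{2\Gamma}=-(S_{k+1}-S_k)+\frac{9h^2S_k^2}{2\Gamma}.
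\]
We have $S_0+Y_0\le4$. By induction, $S_k\le4+225hT/(2\Gamma)\le5$ for $k\le N$. Item~3 now follows from~\eqref{eq:step}. Finally, every probed vertex $y$ has $\bm s_T(y)\ge\bm\ell(y)$, which gives the last claim.
\end{proof}

\begin{lem}\label{lem:energy}
Let $0<\lambda\le1$, $c\ge0$ and $\bm g_t=\bm\mu_t-\lambda\bm u_t-c\1$. Let $\cD_e\ge0$ be the quantity in Lemma~\ref{lem:edge} for $\bm x=\bm\mu_t$, $\bm x'=\lambda\hat{\bm u}_t$, and the vectors $\bm b,\bm b'$ that occur in $\bm\xi_t,\bm\zeta_t$. Then
\[
 \frac12\frac{d}{dt}\|\bm g_t^+\|_D^2+\sum_ew(e)\cD_e+\lambda\,\bm p_t^\top\bm g_t^+\le\lambda\langle\dot{\bm\theta}_t,\bm g_t^+\rangle_D+180h .
\]
If $\Gamma=\infty$, then also $\frac12\frac d{dt}\|(\bm u_t-\bm\mu_t)^+\|_D^2\le180h$.
\end{lem}
\begin{proof}
By~\eqref{eq:u},
\[
 \frac12\frac{d}{dt}\|\bm g_t^+\|_D^2=-(\bm\xi_t-\lambda\bm\zeta_t)^\top\bm g_t^+-\lambda\bm p_t^\top\bm g_t^++\lambda\langle\dot{\bm\theta}_t,\bm g_t^+\rangle_D .
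\]
Replacing $\bm u_t$ by $\hat{\bm u}_t$ in the first term turns it into $-\sum_ew(e)\cD_e$. The error is at most
\[
 (\|\bm\xi_t\|_1+\|\bm\zeta_t\|_1)\|\bm u_t-\hat{\bm u}_t\|_\infty\le12\cdot15h .
\]
For the second claim we exchange the roles of the two vectors. There is then no bonus, and the term with $\dot{\bm\theta}_t$ is non-positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For $\beta>0$, let $\varphi_\beta(a)=a\min\{a,\beta\}$. Note that $\varphi_\beta(a+a')\le4\max\{\varphi_\beta(a),\varphi_\beta(a')\}$. The next lemma bounds the volume of the vertices that cross the band $[\beta,2\beta]$ at some time, with no dependence on the length of the time interval. It is proved in Appendix~\ref{app:visit}.

\begin{lem}\label{lem:visit}
Let $\beta>0$, let $\bm g\colon[0,T_0]\to\RR^V$ be Lipschitz, and let $\omega\colon[0,T_0]\to\RR_+$ have integral at most $\Xi$. Call $e$ \emph{critical} at time $t$ if $\max_e\bm g_t>\beta$ and $\min_e\bm g_t<2\beta$. Suppose that for almost every $t$ there are vectors $\bm F_e,\bm\sigma$ and numbers $\alpha_e\ge f_e(\bm g_t)$ such that
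\[
 D\dot{\bm g}_t=\sum_ew(e)\bm F_e+\bm\sigma,\qquad|\bm F_e^\top\bm\psi|\le\alpha_ef_e(\bm\psi)\quad\text{for all }\bm\psi\in\RR^V,
\]
and
\[
 \sum_{e\text{ critical}}w(e)\varphi_\beta(\alpha_e)+\beta\sum_{y:\,\bm g_t(y)>\beta}|\bm\sigma(y)|\le\beta^2\omega(t).
\]
Then the set of $y$ with $\bm g_0(y)\le\beta$ and $\max_t\bm g_t(y)\ge2\beta$ has volume $O(\Xi\log^2(2+\Xi))$.
\end{lem}

We now fix the parameters of Algorithm~\ref{alg:main}. Let $c_0\in(0,1)$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ in the proof of Proposition~\ref{prop:cold} do not depend on it. Let $K$ be the least positive integer with $2^K>5rK^6/(c_0\eps)$, so that $K=O(\log(r/\eps))$. Put
\[
 \eta=\frac{c_0\eps}{rK^6},\qquad N=\Bigl\lceil\frac{T^2}{\eta\eps}\Bigr\rceil,\qquad\Lambda=\frac\eps2,\qquad\beta=\frac\Lambda{2K}.
\]
Then $5\cdot2^{-K}<\eta$ and $hT\le\eta\eps\le c_0\eps^2$. For small $c_0$, we also have $15h\le\beta/2$, and the assumptions of Section~\ref{sec:scheme} hold. The first run uses $m=2$ and $\Gamma=5\Lambda$.

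\begin{prop}\label{prop:cold}
In the first run, if $t\le T$ and $\bm u_t(y)=0$, then $\bm\mu_t(y)<\Lambda$.
\end{prop}
\begin{proof}
Suppose not. By continuity there is a first time $T_0$ at which the claim fails. We work on $[0,T_0]$.

\medskip\noindent\emph{Step 1: a rough bound.}
Apply Lemma~\ref{lem:energy} to $\bm g_t=\bm\mu_t-\bm u_t/2-\Lambda\1$. We have $\bm g_0\le0$. For $t<T_0$, we have $\bm g_t(y)<0$ whenever $\dot{\bm\theta}_t(y)>0$. Hence $\|\bm g_t^+\|_D^2\le360hT\le(\Lambda/2)^2$. Together with Lemma~\ref{lem:scheme}, this gives
\begin{equation}\label{eq:rough}
 \bm\mu_t\le\hat{\bm u}_t/2+2\Lambda\1 .
\end{equation}

\medskip\noindent\emph{Step 2: the dissipation at one level.}
For $0\le j\le K$, define
\[
 W_j=\{y\mid\bm u_t(y)=0\text{ and }\bm\mu_t(y)\ge2j\beta\text{ for some }t\le T_0\},\qquad\Theta_j=\min\{5,\eta\,\vol(W_j)\}.
\]
As $2K\beta=\Lambda$, the set $W_K$ is non-empty. Hence every $W_j$ is non-empty, and $\Theta_j\ge\eta$. We will show that $\Theta_{j+1}\le\Theta_j/2$ for $j<K$. This gives $\eta\le\Theta_K\le5\cdot2^{-K}$, a contradiction.

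Fix $j<K$, and from now on let $\bm g_t=\bm\mu_t-\bm u_t-2j\beta\1$. Then $\bm g_0\le0$. If $t<T_0$, $\dot{\bm\theta}_t(y)>0$ and $\bm g_t(y)>0$, then $y\in W_j$ and $\bm g_t(y)\le\Lambda$. Since $\bm\theta_t\le\eta$ and $\|D\bm\theta_t\|_1\le5$,
\begin{equation}\label{eq:source}
 \int_0^{T_0}\langle\dot{\bm\theta}_t,\bm g_t^+\rangle_D\,dt\le\Lambda\Theta_j .
\end{equation}
Put $\mathcal E_t=\sum_ew(e)\cD_e+\bm p_t^\top\bm g_t^+$, with $\cD_e$ as in Lemma~\ref{lem:energy}. That lemma, \eqref{eq:source} and $hT\le2\Lambda\Theta_j$ give
\begin{equation}\label{eq:budget}
 \int_0^{T_0}\mathcal E_t\,dt=O(\Lambda\Theta_j).
\end{equation}

\medskip\noindent\emph{Step 3: every critical hyperedge dissipates.}
Let $e$ be critical at time $t$, and put $a_e=f_e(\bm\mu_t)$ and $a_e'=f_e(\hat{\bm u}_t)$. We claim that
\begin{equation}\label{eq:claim}
 \varphi_\beta(a_e+a_e')=O\bigl(\cD_e+K^2\beta P_e(\hat{\bm u}_t)\bigr).
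\end{equation}
Choose $y\in e$ with $\bm g_t(y)>\beta$. Then $\bm\mu_t(y)-\hat{\bm u}_t(y)-2j\beta>\beta/2$, so~\eqref{eq:rough} forces $\hat{\bm u}_t(y)<4\Lambda$. This has two consequences. First, $f_e(\hat{\bm u}_t\wedge5\Lambda)\ge\min\{a_e',\Lambda\}$, and hence
\begin{equation}\label{eq:P}
 \beta P_e(\hat{\bm u}_t)\ge\frac{\varphi_\beta(a_e')}{10K}.
\end{equation}
Second, $\max_e\hat{\bm u}_t\le a_e'+4\Lambda$, so~\eqref{eq:rough} gives $a_e\le\max_e\bm\mu_t\le a_e'/2+4\Lambda$. We distinguish three cases.
\begin{itemize}
\item If $a_e\le2a_e'$, then $\varphi_\beta(a_e+a_e')\le9\varphi_\beta(a_e')$, and~\eqref{eq:P} gives~\eqref{eq:claim}.
\item If $a_e'>\beta/4$, then $a_e+a_e'\le\frac32a_e'+8K\beta\le34Ka_e'$. Hence
\[
 \varphi_\beta(a_e+a_e')\le34Ka_e'\beta\le136K\varphi_\beta(a_e'),
\]
and again~\eqref{eq:P} gives~\eqref{eq:claim}.
\item Otherwise $a_e'<a_e/2$ and $a_e'\le\beta/4$. In Lemma~\ref{lem:edge} we then have
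\[
 \overline\gamma\ge\bm\mu_t(y)-\hat{\bm u}_t(y)-a_e'-2j\beta\ge\beta/4,\qquad\overline\gamma-\underline\gamma\ge a_e/2 .
\]
Therefore $\cD_e\ge\frac{a_e}2\min\{\frac{a_e}2,\frac\beta4\}\ge\varphi_\beta(a_e)/8\ge\varphi_\beta(a_e+a_e')/32$.
\end{itemize}
This proves the claim. A critical hyperedge $e$ contributes at least $w(e)\beta P_e(\hat{\bm u}_t)/(2r)$ to $\bm p_t^\top\bm g_t^+$. Summing~\eqref{eq:claim}, we obtain
\begin{equation}\label{eq:sum}
 \sum_{e\text{ critical}}w(e)\varphi_\beta(a_e+a_e')=O(rK^2)\,\mathcal E_t .
\end{equation}

\medskip\noindent\emph{Step 4: passing to the next level.}
We apply Lemma~\ref{lem:visit} to $\bm g_t$. By~\eqref{eq:u}, we may take
\[
 \bm F_e=-a_e\bm b_e+a_e'\bm b_e',\qquad\bm\sigma=-\bm p_t+D\dot{\bm\theta}_t,\qquad\alpha_e=a_e+a_e'+f_e(\bm u_t-\hat{\bm u}_t),
\]
where $\bm b_e$ and $\bm b_e'$ come from $\bm\xi_t$ and $\bm\zeta_t$. We have
\[
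 \sum_ew(e)\varphi_\beta\bigl(f_e(\bm u_t-\hat{\bm u}_t)\bigr)\le J(\bm u_t-\hat{\bm u}_t)^2=O(h^2),\qquad
 \beta\sum_{y:\,\bm g_t(y)>\beta}|\bm\sigma(y)|\le\mathcal E_t+\langle\dot{\bm\theta}_t,\bm g_t^+\rangle_D .
\]
By~\eqref{eq:sum}, the hypothesis holds with $\beta^2\omega(t)=O(rK^2)\mathcal E_t+\langle\dot{\bm\theta}_t,\bm g_t^+\rangle_D+O(h^2)$. By~\eqref{eq:source} and~\eqref{eq:budget}, we may take
\[
 \Xi=O(rK^2\Lambda\Theta_j/\beta^2)=O(rK^4\Theta_j/\eps).
\]
Since $\Theta_j\le5$ and $2^K\ge r/\eps$, we have $\log(2+\Xi)=O(K)$. Every $y\in W_{j+1}$ has $\bm g_t(y)\ge2\beta$ at some time. Hence
\[
 \Theta_{j+1}\le\eta\,\vol(W_{j+1})=O(\eta rK^6/\eps)\,\Theta_j=O(c_0)\,\Theta_j ,
\]
which is at most $\Theta_j/2$ if $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d(v)\ge1/\eps$, then $\bm0$ is a valid output by~\eqref{eq:mu}. Otherwise $\vol(A)\le1/\eps+5/\eta$ by Lemma~\ref{lem:scheme}, and the second run probes only vertices of $A$. Each of the $O(N)$ steps takes time linear in the total size of the hyperedges read.

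If $y\notin A$, then $\bm u_t(y)=0$ throughout the first run. By Proposition~\ref{prop:cold}, $\bm\mu_t(y)<\Lambda$ for all $t\le T$. Now let $\bm u_t$ and $\bm\theta_t$ refer to the second run, so that $\tilde{\bm\rho}_t=D\bm u_t$. The vector $\dot{\bm\theta}_t$ vanishes on $A$, and $(\bm\mu_t-\bm u_t-\Lambda\1)^+$ vanishes off $A$. The two parts of Lemma~\ref{lem:energy} therefore give
\[
 \|(\bm\mu_t-\bm u_t-\Lambda\1)^+\|_D^2\le360hT,\qquad\|(\bm u_t-\bm\mu_t)^+\|_D^2\le360hT .
\]
As $360hT\le\Lambda^2$, \eqref{eq:norms} yields $\|\bm\mu_t-\bm u_t\|_\infty\le2\Lambda=\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cut}]
By~\eqref{eq:mu} we have $d(v)<1/\eps$, so both runs take place. In the second run, $\bm u_{k+1}$ equals $\bm u_k-hD^{-1}\bm\zeta_k$ on $A$ and is zero elsewhere. We have $\bm\zeta_k^\top\bm u_k=J(\bm u_k)^2$. Also $\|\bm\zeta_k\|_{D^{-1}}^2\le2J(\bm u_k)^2$, because $\bm\zeta_k^\top\bm\psi\le J(\bm u_k)J(\bm\psi)$ for all $\bm\psi$. As $h\le1/2$, it follows that $\|\bm u_{k+1}\|_D^2\le\|\bm u_k\|_D^2-hJ(\bm u_k)^2$.

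The first iterate has norm at most $1$, and the last has norm at least $\eps$ by Theorem~\ref{thm:main}. Hence some iterate $\bm x\ne\bm0$ satisfies $J(\bm x)^2\le\frac{2\log(1/\eps)}T\|\bm x\|_D^2$. Consider the sets $\{y\mid\bm x(y)^2>\tau\}\subseteq A$. The integral of their volumes over $\tau>0$ is $\|\bm x\|_D^2$. The integral of their cut weights is
\[
 \sum_ew(e)f_e(\bm x^2)\le2\sum_ew(e)f_e(\bm x)\max_e\bm x\le2J(\bm x)\|\bm x\|_D .
\]
So one of these sets has conductance at most $2J(\bm x)/\|\bm x\|_D$.
\end{proof}

\section{Error Analysis for Hyperedges of Arbitrary Size}\label{sec:l2}

In this section we prove Theorem~\ref{thm:l2}. No bonus is needed, because Lemma~\ref{lem:visit} can be applied to the solution itself. Let $M(y)=\max_{t\le T}\bm\mu_t(y)\le1$.

\begin{lem}\label{lem:hot}
For $0<\beta\le1/2$, we have $\vol\{y\ne v\mid M(y)\ge2\beta\}=O(\beta^{-1}\log^2(1/\beta))$.
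\end{lem}
\begin{proof}
Define $P_e$ and $\Psi$ with $\Gamma=3\beta$. By~\eqref{eq:psi}, the derivative of $\sum_yd(y)\Psi(\bm\mu_t(y))$ is $-\sum_ew(e)P_e(\bm\mu_t)$. Hence $\int_0^T\sum_ew(e)P_e(\bm\mu_t)\,dt\le1$. If $\min_e\bm\mu_t<2\beta$, then $\varphi_\beta(f_e(\bm\mu_t))\le3\beta P_e(\bm\mu_t)$. So Lemma~\ref{lem:visit} applies with $\bm g_t=\bm\mu_t$, $\alpha_e=f_e(\bm\mu_t)$, $\bm\sigma=\bm0$ and $\Xi=3/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
If $d(v)\ge\delta^{-2}$, we output $\bm0$, which is valid since $\|\bm\mu_t\|_D^2\le1/d(v)$. Otherwise we run \textsc{Diffuse}$(1,\eta\1_{V\setminus\{v\}},\infty)$ with $N=\lceil T^2/\eta\rceil$, for an $\eta\le1/4$ chosen below, and output $\tilde{\bm\rho}_t=D\bm u_t$. Adding the two parts of Lemma~\ref{lem:energy}, with $\lambda=1$ and $c=0$, gives
\[
 \|\tilde{\bm\rho}_t-\bm\rho_t\|_{D^{-1}}^2=\|\bm u_t-\bm\mu_t\|_D^2\le2\sum_yd(y)\bm\theta_T(y)M(y)+720\eta .
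\]
We have $\bm\theta_T\le\eta$, $\bm\theta_T(v)=0$ and $\|D\bm\theta_T\|_1\le1$. The vertices with $M(y)<2\eta$ thus contribute at most $2\eta$ to the sum. For each $\beta=2^i\eta\le1/2$ with $i\ge0$, the vertices with $2\beta\le M(y)<4\beta$ contribute $O(\eta\log^2(1/\eta))$, by Lemma~\ref{lem:hot}. The squared error is therefore $O(\eta\log^3(1/\eta))$.

We take $\eta$ to be a small constant multiple of $\delta^2/\log^3(1/\delta)$. Lemma~\ref{lem:scheme} then bounds the probed volume.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

On a directed graph, the heat equation is
\[
 D\dot{\bm\mu}_t=-\sum_{e=(y\to y')}w(e)\bigl(\bm\mu_t(y)-\bm\mu_t(y')\bigr)^+(\1_y-\1_{y'}),
\]
and~\eqref{eq:mu} still holds. For $\tau\in(0,1/2]$, call a graph or directed graph \emph{$\tau$-lazy} if all degrees are $1$ and the edges other than loops have total weight at most $\tau$.

\begin{lem}\label{lem:adversary}
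Run a deterministic local algorithm on a $\tau$-lazy $G$, and let $U$ be the set of unprobed vertices other than $v$. Let $t\le T$. If the algorithm always has the accuracy of Theorem~\ref{thm:main}, then $\bm\mu_t(y)\le2\eps+3\tau$ for all $y\in U$. If it always has the accuracy of Theorem~\ref{thm:l2}, then $\sum_{y\in U}((\bm\mu_t(y)-3\tau)^+)^2\le4\delta^2$.
\end{lem}
\begin{proof}
We may assume $U\ne\emptyset$. Add a vertex $o$ with a loop of weight $1/\tau$. Replace the loop at each $y\in U$ by an edge of the same weight from $y$ to $o$. The answers to the probes are unchanged, and so is the output.

The new solution $\bm\mu_t'$ has $\bm\mu'_t(o)\le\tau$. Thus, for $y\in U$, we have $\dot{\bm\mu}'_t(y)\le\tau-(1-\tau)(\bm\mu'_t(y)-\tau)$ whenever $\bm\mu_t'(y)\ge\tau$. Hence $\bm\mu_t'(y)\le3\tau$. The common output approximates both solutions, and the triangle inequality gives the claim.
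\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take a $\tau$-lazy path on $n$ vertices with $\tau$ small, and take $T$ so large that $\bm\mu_T$ is close to $\1/n$. For $n=\lfloor1/(3\eps)\rfloor$, Lemma~\ref{lem:adversary} forces $U=\emptyset$. For $n=\lfloor1/(9\delta^2)\rfloor$, it forces $|U|<n/2$.
\end{proof}

For directed graphs we use the following construction, proved in Appendix~\ref{app:tournament}. Let $c_{i,m}=\binom{i+m}{i}2^{-(i+m)}$.

\begin{lem}\label{lem:tournament}
For every $n\ge2$ and $\tau\in(0,1/2]$, there are a $\tau$-lazy directed graph on $\{0,\dots,n-1\}$ and times $t_1,\dots,t_{n-1}$ such that the solution from $v=0$ satisfies $|\bm\mu_{t_m}(i)-c_{i,m}|\le\tau$ for $1\le m<n$ and $0\le i\le m$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:directed}]
By Stirling's formula, there is $c>0$ such that $c_{i,m}\ge c/\sqrt m$ whenever $m\ge1$ and $m-\sqrt m\le i\le m$. We use Lemma~\ref{lem:tournament} with $T\ge\max_mt_m$ and with $\tau$ sufficiently small in terms of $n$ and the accuracy.

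For the first bound, let $n=\lfloor c^2/(9\eps^2)\rfloor$. Every vertex $m\ge1$ has $\bm\mu_{t_m}(m)\ge3\eps-\tau$, so by Lemma~\ref{lem:adversary} it must be probed.

For the second bound, let $k=\lfloor c^2/(17\delta^2)\rfloor$ and $n=2k^2$. Split the last $k^2$ vertices into $k$ blocks of $k$ consecutive vertices. If fewer than $k^2/2$ vertices are probed, some block contains at least $k/2$ vertices of $U$. Let $m$ be the last vertex of this block. Every $i$ in the block has $c_{i,m}\ge c/(\sqrt2k)$. Hence the sum of $c_{i,m}^2$ over the vertices of $U$ in the block is at least $c^2/(4k)>4\delta^2$. For small $\tau$, this contradicts Lemma~\ref{lem:adversary} at time $t_m$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:visit}}\label{app:visit}

After scaling $\bm g,\bm F_e,\bm\sigma$ and $\alpha_e$, we may assume $\beta=1$. Let $\chi(x)$ be $0$ for $x\le1$, be $1$ for $x\ge2$, and be $3(x-1)^2-2(x-1)^3$ in between. Then $0\le\chi'\le3/2$, and $\chi'$ is $6$-Lipschitz. Put $\bm z_t=\chi(\bm g_t)\in[0,1]^V$.

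\medskip\noindent\emph{Two estimates at a fixed time.}
On a hyperedge that is not critical, $\bm z_t$ is constant and $\chi'(\bm g_t)=0$. On a critical one, $f_e(\bm z_t)\le\min\{1,\frac32\alpha_e\}$. Hence
\begin{equation}\label{eq:A1}
 J(\bm z_t)\le\tfrac32\sqrt{\omega(t)} .
\end{equation}
Let $\bm\psi\in[-1,1]^V$, and let $\bm\psi'$ be the entrywise product of $\chi'(\bm g_t)$ and $\bm\psi$. Then
\[
 \langle\dot{\bm z}_t,\bm\psi\rangle_D=\sum_{e\text{ critical}}w(e)\bm F_e^\top\bm\psi'+\bm\sigma^\top\bm\psi',\qquad f_e(\bm\psi')\le\min\{3,\ \tfrac32f_e(\bm\psi)+6\alpha_e\}.
\]
We use the first bound on $f_e(\bm\psi')$ if $\alpha_e\ge1$ and the second otherwise. In both cases,
\[
 |\bm F_e^\top\bm\psi'|\le6\varphi_1(\alpha_e)+\tfrac32\sqrt{\varphi_1(\alpha_e)}\,f_e(\bm\psi).
\]
Moreover, $|\bm\psi'|\le3/2$, and $\bm\psi'$ vanishes where $\bm g_t\le1$. By the Cauchy--Schwarz inequality,
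\begin{equation}\label{eq:A2}
 |\langle\dot{\bm z}_t,\bm\psi\rangle_D|\le6\omega(t)+\tfrac32\sqrt{\omega(t)}\,J(\bm\psi).
\end{equation}

\medskip\noindent\emph{Increments.}
Let $I\subseteq[0,T_0]$ be a closed interval of positive length, and put $\Xi_I=\int_I\omega$. By~\eqref{eq:A1}, some $t^*\in I$ satisfies $J(\bm z_{t^*})\le\frac32\sqrt{\Xi_I/|I|}$. We apply~\eqref{eq:A2} with $\bm\psi=\bm z_t-\bm z_{t^*}$, for which $J(\bm\psi)\le J(\bm z_t)+J(\bm z_{t^*})$. (This is the step that fails for directed graphs, where $J(-\bm x)\ne J(\bm x)$.) Integrating from $t^*$ to any $t'\in I$ gives
\[
 \|\bm z_{t'}-\bm z_{t^*}\|_D^2\le2\int_I\Bigl(6\omega+\tfrac94\omega+\tfrac94\sqrt{\omega\,\Xi_I/|I|}\Bigr)dt\le21\,\Xi_I .
\]
Consequently,
\begin{equation}\label{eq:A3}
 \|\bm z_t-\bm z_{t'}\|_D^2\le84\,\Xi_I\qquad(t,t'\in I).
\end{equation}

\medskip\noindent\emph{Chaining.}
Let $m\ge0$ be the least integer with $2^m\ge336\,\Xi$. Split $[0,T_0]$ at times $0=t_0\le\dots\le t_{2^m}=T_0$ into intervals on which $\omega$ has equal integrals. By~\eqref{eq:A3} and~\eqref{eq:norms}, every entry of $\bm z_t$ varies by at most $1/2$ on each interval.

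Let $y$ belong to the set in the lemma. Then $\bm z_0(y)=0$, and $\bm z_{t_i}(y)\ge1/2$ for some $i$. Call $B=[t_{k2^l},t_{(k+1)2^l}]$, where $0\le l\le m$, a dyadic block, and write $\Delta_B$ for the increment of $\bm z_t$ over $B$. The interval $[0,t_i]$ splits into at most $m+1$ dyadic blocks. Hence
\[
 \tfrac14\le(m+1)\sum_B\Delta_B(y)^2 ,
\]
where the sum runs over all dyadic blocks. By~\eqref{eq:A3}, the blocks with a given $l$ satisfy $\sum_B\|\Delta_B\|_D^2\le84\,\Xi$. Multiplying by $d(y)$ and summing over $y$, we find that the set has volume at most $336(m+1)^2\,\Xi$. \qed

\section{Proof of Lemma~\ref{lem:tournament}}\label{app:tournament}

Take an edge $i\to m$ for each $0\le i<m<n$. List these edges as $e_1,e_2,\dots$, in increasing order of $m$ and, for equal $m$, in increasing order of $i$. Give $e_j$ the weight $w_j=\kappa^j$, where $\kappa\le\tau/2$ is small, and add loops to make all degrees $1$. The resulting directed graph is $\tau$-lazy.

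\medskip\noindent\emph{The idealized process.}
Let $\bm x^0=\1_0$, and obtain $\bm x^j$ from $\bm x^{j-1}$ by averaging the entries at the two ends of $e_j$. With $c_{-1,m}=0$, we have
\[
 c_{i,m}=\tfrac12(c_{i-1,m}+c_{i,m-1}),\qquad c_{m-1,m}=c_{m,m}.
\]
By induction, if $e_j=(i\to m)$, then
\[
 \bm x^j(i')=\begin{cases}c_{i',m}&(i'\le i),\\ c_{i',m-1}&(i<i'<m),\\ c_{i,m}&(i'=m),\\ 0&(i'>m).\end{cases}
\]
Taking ratios shows that $c_{i,m}$ is non-decreasing in $i$ for $i\le m$, and that $c_{i,m}\le c_{i,m-1}$ for $i\le m$. Hence $\bm x^j$ is non-decreasing on $\{0,\dots,m-1\}$, and $\bm x^j(m)\ge\bm x^j(i')$ for $i'\le i$. So none of $e_1,\dots,e_j$ carries heat at $\bm x^j$. By convexity, none of $e_1,\dots,e_{j-1}$ carries heat anywhere on the segment from $\bm x^{j-1}$ to $\bm x^j$. Also $\bm x^{j-1}(i)\ge\bm x^{j-1}(m)$, since the first value is $c_{i,m-1}$ and their average is $c_{i,m}$.

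\medskip\noindent\emph{Comparison with the heat equation.}
Divide time into consecutive stages, where stage $j$ has length $\log(1/\kappa)/w_j$. In stage $j$, let $\bm y_t$ start at $\bm x^{j-1}$ and follow the heat equation of the single edge $e_j$. It moves along the segment towards $\bm x^j$, and it ends within Euclidean distance $\kappa^2$ of $\bm x^j$. The earlier edges carry no heat along this path. Thus $\bm y_t$ satisfies the full heat equation up to an error of norm at most $\sqrt2\sum_{l>j}w_l\le3\kappa w_j$.

The full equation is the gradient flow of a convex function. Therefore $\|\bm\mu_t-\bm y_t\|_2$ grows by at most $3\kappa\log(1/\kappa)$ during the stage. At the end of stage $j$, it follows that
\[
 \|\bm\mu_t-\bm x^j\|_2\le j\bigl(3\kappa\log(1/\kappa)+\kappa^2\bigr),
\]
which is at most $\tau$ for all $j$ if $\kappa$ is small enough. We let $t_m$ be the end of the stage of the edge $m-1\to m$. \qed

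\end{document}
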